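# Bloom Features with Centered Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the approximation theorem of Cutkosky and Boahen: every boolean function of fan-in $F$ has an unbiased linear estimator on $m$ Bloom features, with mean squared error $O\big(2^F/(p^F(1-p)^n m)\big)$. Here $n$ is the number of set bits and $p$ is the probability that a given input reaches a given feature. The original argument analyzes a model with independent features and then transfers the result by a concentration inequality. Ours works directly with the hashed features. We write down centered weights for each monomial, read off their mean from a product, and bound their variance with one elementary lemma. The bound is explicit and holds for every $m\ge3$, every number of hash functions and every input dimension. Like the original argument, ours uses more than pairwise independence and lets the implied constant depend on $F$. We show by example that both are necessary.**

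***Keywords*—Bloom filters, random features, learning theory**

## I. Learning from Hashed Inputs

Hashing saves memory by letting many inputs share one location. The cost in the analysis is dependence: a hash value that lands in one location cannot land in another. An error bound for a model trained on hashed data has to account for this.

Bloom features, introduced by Cutkosky and Boahen [1] and modeled on the Bloom filter [2], use $k$ hash functions to send the coordinates of $x$ to $m$ buckets. The feature vector $\phi_h(x)$ records the maximum in each bucket. Their main theorem [1, Theorem A.4] concerns a boolean function $B$ of fan-in $F$ and inputs with $n$ set bits. With $p=1-(1-1/m)^k$, it asserts that for large $m$ there are weights $w_h$ satisfying

$$\mathbb E_h[\phi_h(x)\cdot w_h]=B(x),\qquad \mathbb E_h[(\phi_h(x)\cdot w_h-B(x))^2]=O\!\left(\frac{2^F}{p^F(1-1/m)^{kn}\,m}\right).\tag{1}$$

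We know of no proof of (1) other than the argument in [1]. Related analyses answer different questions. Daniely et al. [3] compute sparse polynomials from a similar sketch, but with a non-linear hidden layer. Thomas et al. [4] analyze linear classifiers on Bloom filters, but for linearly separable data. Clarkson et al. [5] estimate the sizes of set intersections.

We prove (1) using only means and variances. From [1] we keep the plan of expanding $B$ in a basis and weighting each bucket according to which inputs of $B$ reach it. Our two tools are classical. The weights are built from $p$-biased Fourier characters [6, Chapter 8], and the variance lemma is an elementary case of Witsenhausen's tensorization of maximal correlation [7]. We prove what we need of both. Our contribution is the observation that these characters, once centered across buckets, give exactly unbiased estimators in spite of the dependence.

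Section II describes the proof and compares it with the original. Section III explains how (1) must be read. The formal statements and proofs are in the Appendix.

## II. Centered Weights

The proof rests on the fact that the indicator of an empty bucket is a product over inputs. Let $u_{ij}$ indicate that input $j$ misses bucket $i$. Then $1-\phi_h(x)_i$ is the product of the $u_{ij}$ over the set bits $j$ of $x$.

To detect whether all bits in a set $T$ are set, we take the sample covariance, across buckets, between this indicator and $\prod_{j\in T}(u_{ij}-\mathbb E u_{ij})$. This covariance is a linear function of $\phi_h(x)$. If some bit of $T$ is not set, its factor is independent of all the others and the expectation is zero. If all bits of $T$ are set, the expectation is a known constant. Dependence between buckets changes only that constant, and we divide by it (Theorem A.2).

For the variance, two buckets have correlation at most $1/(m-1)$ in absolute value, and this bound survives taking products over inputs. An average of such products over the buckets therefore has at most twice the variance it would have under independence (Lemma A.3).

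The argument in [1] has more stages (Table I). It computes means, variances and covariances of OR estimators in an auxiliary independent model [1, Lemma A.7]. It then subtracts one half of the feature vector from the other and uses a concentration inequality to compare the two models [1, Lemma A.5]. That comparison controls the cross moments of the features up to a constant factor. Further work would be needed to deduce an exact mean and a variance of order $1/m$, because there are about $m^2$ cross terms and the weights also depend on $h$. Our proof has no comparison step.

TABLE I. Comparison between Proofs

| | Original [1] | This paper |
|---|---|---|
| Basis | ORs | Monomials |
| Auxiliary model | Independent features | None |
| Outside results used | Concentration inequality | None |
| Covariances between basis functions | Computed | Not needed |
| Range of $m$ | Sufficiently large | Every $m\ge3$ |
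| Constant | Unspecified | Explicit |

## III. Scope of the Theorem

We read (1) as its proof in [1] requires. Three points need to be made explicit.

### A. The Weights

As in [1, Lemma A.7], the weights may depend on $B$, $h$ and $n$, but not otherwise on $x$. If they could depend on $x$, the choice $B(x)\phi_h(x)/\|\phi_h(x)\|^2$ would make the theorem trivial. We use no intercept. We take $n\ge1$, since $\phi_h(0)=0$ leaves no choice at $x=0$.

### B. The Hash Functions

The definition in [1] mentions a pairwise independent family, but the proof there treats the hash values of different inputs as mutually independent. We need only $(n+F)$-wise independence. With pairwise independence alone, (1) is false in general (Proposition A.4a).

### C. The Implied Constant

The proof in [1] absorbs the coefficients of the expansion of $B$ into the $O(\cdot)$. For parity these reach $2^{F-1}$ in absolute value. Our implied constant is at most $32(9/2)^F$, independently of $m,k,n$ and $d$. No proof can make it absolute: the factor $2^F$ in (1) would have to be replaced by at least $4^F/(50(F+2)^2)$ (Proposition A.4b). Our factor $32(2+\sqrt p)^{2F}$ has this optimal base 4 as $p\to0$.

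For the choice $k\approx(m/n)\log2$ recommended in [1], both pairwise independence and an absolute constant do suffice if the threshold on $m$ may depend on $d$. We record this in Proposition A.5, which also covers MAX functions of real inputs. Neither proposition is used to prove the theorem.

## IV. Conclusions

The approximation theorem for Bloom features follows from one choice of weights and one variance bound. The proof needs no auxiliary model, tail bound or limit in $m$. Its weights are explicit and can be computed from the hash values of the $F$ relevant inputs alone. The guarantee does not involve $d$, so it applies when $m$ is much smaller than the input dimension.

## Appendix

**Definition A.1. Bloom Features** *Let $h_1,\dots,h_k$ map the inputs $\{1,\dots,d\}$ to the buckets $\{1,\dots,m\}$. Unless stated otherwise, all hash values are independent and uniform. For $x\in\mathbb R^d_{\ge0}$ set*

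$$\phi_h(x)_i=\max\{x_j:\ h_l(j)=i\text{ for some }l\},$$

*with $\max\emptyset=0$. Let $u_{ij}$ be $1$ if no $h_l$ sends $j$ to $i$, and $0$ otherwise. Write*

$$q=\mathbb E[u_{ij}]=(1-1/m)^k,\qquad p=1-q,\qquad \operatorname{Cov}(u_{ij},u_{i'j})=\rho\,pq\quad(i\ne i').$$

*By symmetry, $\rho$ does not depend on $i,i',j$. A bar denotes the average over buckets: $\bar G=\frac1m\sum_iG_i$.*

**Theorem A.2. Binary Input Approximation** *Let $B:\{0,1\}^d\to\{0,1\}$ have fan-in $F\ge1$, and let $n\ge1$, $k\ge1$ and $m\ge3$. There is $w_h\in\mathbb R^m$ such that every $x\in\{0,1\}^d$ with $n$ set bits satisfies*

$$\mathbb E_h[\phi_h(x)\cdot w_h]=B(x),\qquad \mathbb E_h[(\phi_h(x)\cdot w_h-B(x))^2]\le\frac{32\,(2+\sqrt p)^{2F}}{p^F(1-1/m)^{kn}\,m}.$$

*Proof:* We first estimate a monomial $x_T=\prod_{j\in T}x_j$ of degree $t=|T|\ge1$. Let $X$ be the set of set bits of $x$, and put

$$e_i=1-\phi_h(x)_i=\prod_{j\in X}u_{ij},\qquad g_i=\prod_{j\in T}(u_{ij}-q),\qquad v_i=\frac{\bar g-g_i}{m}.$$

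The weights $v_i$ sum to zero, so

$$\phi_h(x)\cdot v=\overline{ge}-\bar g\,\bar e.$$

*Mean.* The expectation $\mathbb E[g_ie_{i'}]$ factors over inputs. An input in $T\setminus X$ contributes $0$, and an input in $X\setminus T$ contributes $q$. An input in $T\cap X$ contributes $pq$ if $i=i'$ and $\rho pq$ otherwise. Hence

$$\mathbb E[\phi_h(x)\cdot v]=\lambda\,p^tq^n\,x_T,\qquad \lambda=(1-\tfrac1m)(1-\rho^t).$$

Lemma A.3 below gives $-\frac12\le\rho\le0$, so $\lambda\ge\frac23\cdot\frac34=\frac12$.

*Variance.* Suppose $Z$ depends only on the hash values of $T$. Dropping from $e_i$ the factors indexed by $T$ leaves at least $n-t$ factors, all independent of $Z$. Thus $\mathbb E[Z^2e_i]\le q^{n-t}\,\mathbb E[Z^2]$. Apply this to $Z=g_1$ and to $Z=\bar g$. Since $\mathbb E[g_1]=0$, $\mathbb E[g_1^2]=(pq)^t$ and $\bar e^{\,2}\le\bar e$, Lemma A.3 gives

$$\operatorname{Var}(\overline{ge})\le\tfrac2m\,\mathbb E[g_1^2e_1]\le\tfrac2m\,p^tq^n,$$

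$$\operatorname{Var}(\bar g\,\bar e)\le\mathbb E[\bar g^{\,2}\,\bar e]\le q^{n-t}\operatorname{Var}(\bar g)\le\tfrac2m\,p^tq^n.$$

So $\operatorname{Var}(\phi_h(x)\cdot v)\le8p^tq^n/m$. The weights $w_T=v/(\lambda p^tq^n)$ therefore estimate $x_T$ without bias, with variance at most $32/(mp^tq^n)$.

For the constant monomial, let every entry of $w_\emptyset$ be $1/(m(1-q^n))$. The estimate $(1-\bar e)/(1-q^n)$ has mean $1$. By Lemma A.3 its variance is at most $2q^n/(m(1-q^n))\le2/(mp)$.

*Summation.* Write $B(x)=\sum_Tb_Tx_T$, where $T$ ranges over the subsets of the $F$ inputs of $B$, and take $w_h=\sum_Tb_Tw_T$. The resulting estimate is unbiased. By inclusion–exclusion, $b_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}B(\mathbf 1_U)$, so $|b_\emptyset|\le1$ and $|b_T|\le2^{|T|-1}$ for $T\ne\emptyset$. By the triangle inequality, the standard deviation is at most

$$\sqrt{\frac{32}{mq^n}}\left(\frac1{\sqrt p}+\frac12\sum_{T\ne\emptyset}\Big(\frac2{\sqrt p}\Big)^{|T|}\right)\le\sqrt{\frac{32}{mq^n}}\,\Big(1+\frac2{\sqrt p}\Big)^F.$$

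Squaring gives the stated bound. ■

**Lemma A.3.** *We have $-\frac1{m-1}\le\rho\le0$. If $G_i=\prod_jf_j(u_{ij})$ for functions $f_j:\{0,1\}\to\mathbb R$, then $\operatorname{Var}(\bar G)\le\frac2m\operatorname{Var}(G_1)$.*

*Proof:* The upper bound on $\rho$ follows from $\mathbb E[u_{1j}u_{2j}]=(1-2/m)^k\le q^2$. The lower bound follows from $0\le\operatorname{Var}(\sum_iu_{ij})=mpq\,(1+(m-1)\rho)$.

Let $f_j(u_{1j})$ have mean $\mu_j$ and variance $\sigma_j^2$. A function of one bit is affine, so $\mathbb E[f_j(u_{1j})f_j(u_{2j})]=\mu_j^2+\rho\sigma_j^2$. Multiplying over $j$ gives $\operatorname{Var}(G_1)=R(1)$ and $\operatorname{Cov}(G_1,G_2)=R(\rho)$, where

$$R(s)=\prod_j(\mu_j^2+s\sigma_j^2)-\prod_j\mu_j^2.$$

This polynomial has non-negative coefficients and no constant term, so $R(\rho)\le|\rho|R(1)$. Hence $m\operatorname{Var}(\bar G)=R(1)+(m-1)R(\rho)\le2R(1)$. ■

This completes the proof of (1). For each $x$ it involves only the set bits of $x$ and the inputs of $B$. It therefore holds unchanged when the $h_l$ are drawn independently from an $(n+F)$-wise independent family. The two remaining statements justify the comments in Section III.

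**Proposition A.4. Limits of the Statement** *Let $F\ge3$, $k=1$, $n=F$ and $d=F(F+2)$, and let $B$ be the parity of $F$ inputs. Consider the vectors $x$ with $n$ set bits, and any weights $w_h$ that do not depend on $x$.*

*(a) For every $m\ge d^2$ there is a pairwise independent hash distribution under which, whatever the weights, some $x$ has mean squared error at least $1/4$.*

*(b) For fully random $h$ and all sufficiently large $m$, if the weights are unbiased at every $x$, then some $x$ has mean squared error at least*

$$\frac{4^F}{50(F+2)^2}\cdot\frac1{p^Fq^nm}.$$

*Proof:* Arrange the inputs in $F$ groups, each labeled by $\Sigma=\{0,1,\dots,F,*\}$, so that the inputs of $B$ are those labeled $0$. Identify $s\in\Sigma^F$ with the vector that sets the bit labeled $s_j$ in group $j$, and put $f_h(s)=\phi_h(s)\cdot w_h$. Define $\nu(0)=1$, $\nu(*)=0$ and $\nu(a)=-1/F$ for $1\le a\le F$. Set

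$$\nu(s)=\prod_j\nu(s_j),\qquad \Delta f=\sum_s\nu(s)f(s).$$

Then $\sum_s|\nu(s)|=2^F$ and $\sum_s\nu(s)^2=(1+1/F)^F<3$. Since $\sum_a\nu(a)=0$, the functional $\Delta$ vanishes on any function that ignores some $s_j$. In particular, it vanishes on any feature whose bucket misses a group. From $1-2B(s)=\prod_j(1-2\cdot\mathbf 1[s_j=0])$ we get $|\Delta B|=2^{F-1}$.

(a) With probability $\binom d2/m$, merge a uniformly random pair of inputs, and otherwise merge nothing. Send the resulting classes to buckets by a uniformly random injection. Any two inputs collide with probability $1/m$, so by symmetry their hash values are independent and uniform. No bucket receives three inputs, so $\Delta f_h=0$ for every $h$. Therefore

$$2^{F-1}\le\sum_s|\nu(s)|\;\mathbb E|f_h(s)-B(s)|.$$

Some $s$ has $\mathbb E|f_h(s)-B(s)|\ge1/2$, and its mean squared error is at least $1/4$.

(b) Let $V=\max_s\mathbb E[f_h(s)^2]$. Let $C$ be the event that the $d$ inputs occupy at most $d-F$ buckets. Each such collision pattern has probability at most $m^{-F}$, so $\mathbb P(C)=O_F(m^{-F})$.

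For $\tau\in\Sigma^F$, let $A_\tau$ be the event that the $F$ inputs selected by $\tau$ share a bucket and there is no other collision. These events are disjoint and $\mathbb P(A_\tau)\le m^{1-F}$. Outside $C$ and the $A_\tau$, no bucket meets every group, so $\Delta f_h=0$.

On $A_\tau$, the function $f_h$ is a weight $c$ times the OR of the inputs selected by $\tau$, plus functions of single coordinates $s_j$. Hence $|\Delta f_h|=|c\,\nu(\tau)|$. Write $r(a,b)=f_h(a,b,*,\dots,*)$ and $Q=\sum_{a,b\in\Sigma}r(a,b)^2$, so that $\mathbb E[Q]\le(F+2)^2V$. If $\nu(\tau)\ne0$, then $\tau$ contains no $*$, and

$$c=r(\tau_1,*)+r(*,\tau_2)-r(\tau_1,\tau_2)-r(*,*).$$

Thus $|\Delta f_h|\le2\sqrt Q\,|\nu(\tau)|$ on $A_\tau$. Unbiasedness and the Cauchy–Schwarz inequality now give

$$2^{F-1}=|\mathbb E[\Delta f_h]|\le2(F+2)\sqrt{3Vm^{1-F}}+2^F\sqrt{V\,\mathbb P(C)}.$$

It follows that $V\ge(1-o(1))\,4^Fm^{F-1}/(48(F+2)^2)$ as $m\to\infty$. The largest mean squared error is at least $V-1$, and $1/(p^Fq^nm)=(1+o(1))m^{F-1}$ because $p=1/m$. ■

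**Proposition A.5. Many Hash Functions** *Fix $d$ and let $k/m\to\kappa\in(0,\infty)$. Draw $h_1,\dots,h_k$ independently from a pairwise independent family. Let $f$ be a linear combination of the functions $\max_{j\in S}x_j$. For some $c=c(d,\kappa)>0$ and all sufficiently large $m$, there is $w_h$ such that every $x\in\mathbb R^d_{\ge0}$ satisfies*

$$\mathbb E_h[\phi_h(x)\cdot w_h]=f(x),\qquad\mathbb E_h[(\phi_h(x)\cdot w_h-f(x))^2]\le f(x)^2\exp(-cm).$$

*In particular, (1) holds in this regime with implied constant $1$.*

*Proof:* Let $N_S$ count the buckets that receive exactly the inputs in $S$. By a union bound, one hash function sends nothing to a given bucket with probability at least $1-d/m$. It sends a given input there, and no other, with probability at least $(1-d/m)/m$. Assigning distinct hash functions to the members of $S$ gives, for large $m$,

$$\mathbb E[N_S]\ge m\Big(\frac{k-d}m\Big)^{|S|}\Big(1-\frac dm\Big)^k=\Omega(m).$$

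The bounded differences inequality [8] states that if $N$ is a function of $k$ independent variables, and changing one variable changes $N$ by at most $D$, then $\mathbb P(N\le\mathbb E[N]-a)\le\exp(-2a^2/(kD^2))$ for $a>0$. Here $D=2d$. So the event $A$ that every $N_S$ is positive has probability $1-\exp(-\Omega(m))$.

On $A$, every MAX function is a feature, so some weights represent $f$ exactly. Divide them by $\mathbb P(A)$, and use zero weights off $A$. The estimate is $f(x)\mathbf 1_A/\mathbb P(A)$, which has mean $f(x)$ and variance $f(x)^2(1/\mathbb P(A)-1)$.

Finally, every boolean function agrees with such an $f$ on the vectors with $n\ge1$ set bits. Indeed, its non-constant monomials are combinations of ORs by inclusion–exclusion, and $1=\frac1n\sum_jx_j$. Since $\exp(-cm)\le1/m$ for large $m$, (1) follows. ■
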